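\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{Remark}[theorem]{Remark}
\newtheorem{Example}[theorem]{Example}
\newtheorem{Assumption}[theorem]{Assumption}

\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\U{\mathcal{U}}
\def\Z{\mathcal{Z}}
\def\T{\mathcal{T}}
\def\K{\mathcal{K}}
\def\KL{\mathcal{KL}}
\def\Vf{V^{\mathrm{f}}}
\def\eps{\varepsilon}

\begin{document}

\title{A short stability proof for strictly pre-dissipative receding horizon control with suitably bounded terminal costs and value functions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Gr\"une and Zanon showed that strictly pre-dissipative receding horizon control is semiglobally practically stable if the sum of terminal cost and storage function is bounded from below and the value functions have a horizon-independent modulus of continuity at the equilibrium. For long horizons it is asymptotically stable if the sum is positive semidefinite and the rotated value functions are linearly bounded by the rotated stage cost. This note gives a short, self-contained proof of both results, with explicit estimates and without an auxiliary optimal control problem. The lower bound must hold at the predicted terminal states, and the dissipation rate must be unbounded or else the closed-loop map locally bounded, uniformly in the horizon. Examples show that the results are false without these two provisos.
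\end{abstract}

\section{Introduction}

Receding horizon control, also known as model predictive control (MPC), builds a feedback from the first inputs of finite horizon optimal control problems \cite{RMD17,GP17}. For general stage costs, its stability theory rests on a strict form of dissipativity \cite{Wil72}: a storage function $\lambda$ transforms the stage cost into a ``rotated'' cost that is positive away from the optimal equilibrium \cite{DAR11,ARA11,Gru13}. If $\lambda$ is allowed to be unbounded from below, one speaks of {\em strict pre-dissipativity} \cite{GG18}, and the closed loop can be unstable for every horizon \cite[Example 2.3]{DGSW14}.

Gr\"une and Zanon \cite{GZ} showed that a terminal cost $\Vf$ restores stability, provided the optimal value functions obey certain horizon-independent bounds.\footnote{All numbers and all comments on the wording of \cite{GZ} refer to its arXiv version.} Their Theorem 3.9 gives semiglobal practical asymptotic stability if $\Vf+\lambda$ is bounded from below. Their Theorem 3.5 treats positive semidefinite $\Vf+\lambda$ and, for a linear bound, gives asymptotic stability.

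The two theorems are proved by reduction to two different theories. Theorem 3.5 is derived from the detectability-based results of Grimm, Messina, Tuna and Teel \cite{GMTT05}. Theorem 3.9 is obtained by modifying the proof of \cite[Theorem 8.33]{GP17}, which goes back to Gr\"une and Stieler \cite{GS14}. That proof introduces a second optimal control problem, with rotated stage cost and no terminal cost. It establishes the turnpike property for both problems, compares pieces of their optimal trajectories, deduces that the value function of the second problem almost decreases along the closed loop of the first, and finally applies a theorem on practical Lyapunov functions. Later extensions of the theory, such as \cite{SKMA19,SBMA24}, also compare two problems.

In this note we show that the second problem is unnecessary, and with it the comparison of trajectories. The reason is that the rotated optimal value {\em at the equilibrium} cannot increase with the horizon, because waiting there is free. We subtract this value from the rotated value function and take the positive part. One chain of inequalities, evaluated at the cheapest stage of the prediction, shows that the resulting function almost decreases. One induction then gives the stability estimate in closed form. This proves Theorem 3.9 of \cite{GZ} and the practical part of Theorem 3.5 at once, and the linear case takes a few more lines. No external result is used, and several hypotheses of \cite{GZ} turn out to be superfluous.

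Most ingredients have a history. Re-optimizing from a cheap stage is the idea of \cite{GMTT05}, and our treatment of the linear case is their argument in its simplest form. Prolonging a trajectory near the equilibrium is the idea of \cite{Gru13}. Monotonicity in the horizon is a classical tool under terminal conditions \cite{RMD17}, see also \cite{KMST26}, whereas we need it at a single point only. The shifted value function, without the positive part, appears to our recollection already in \cite[Section 4]{FGM18}. What we add is the direct proof of inequality \eqref{eq:descent} below and the short route from there to both theorems.

We depart from the wording of \cite{GZ} in two places, where the literal statements are false. First, $\Vf+\lambda$ must be bounded from below at the predicted terminal states, which in \cite{GZ} may violate the state constraints. Second, \cite{GZ} admits a bounded dissipation rate $\alpha$. We first treat unbounded $\alpha$ and then show that for bounded $\alpha$ the conclusions hold if and only if the closed-loop map is locally bounded, uniformly for long horizons.

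Section \ref{sec:problem} fixes the setting, Section \ref{sec:results} states and proves the results, Section \ref{sec:example} presents an illustration and the two counterexamples, and Section \ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}

\subsection{Receding Horizon Control}

Let the dynamics $f$, the stage cost $\ell$, the terminal cost $\Vf$ and the constraint function $h$ be continuous, with states $x\in\R^{n_x}$ and inputs $u\in\R^{n_u}$. We write $\Z:=\{(x,u)\,|\,h(x,u)\le 0\}$ and denote the projections of $\Z$ to the state and input space by $\X$ and $\U$. The optimal control problem with horizon $N$ is
\begin{subequations}\label{eq:ocp}
\begin{align}
V_N(x):=\min\ \ &\sum_{k=0}^{N-1}\ell(x_k,u_k)+\Vf(x_N)\\
\mathrm{s.t.}\ \ &x_0=x,\quad x_{k+1}=f(x_k,u_k),\\
&(x_k,u_k)\in\Z,\quad k=0,\ldots,N-1.
\end{align}
\end{subequations}
As in \cite{GZ}, a minimizer $x_k^\star,u_k^\star$ is assumed to exist for every $N\ge1$ and $x\in\X$. By $\T\subset f(\Z)$ we denote the set of the terminal states $x_N^\star$ of all these minimizers.

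The closed loop starts in $\hat x_0\in\X$ and evolves according to
\begin{equation}\label{eq:cl}
\hat x_{j+1}=f(\hat x_j,u_0^\star),
\end{equation}
where $u_0^\star$ belongs to any minimizer of \eqref{eq:ocp} for $x=\hat x_j$. For $N\ge2$ it remains in $\X$, since $(x_1^\star,u_1^\star)\in\Z$. Let $(\bar x,\bar u)\in\Z$ with $f(\bar x,\bar u)=\bar x$ be the optimal equilibrium. We choose coordinates such that $\bar x=0$, and we use the standard classes $\K$, $\K_\infty$ and $\KL$ of comparison functions.

\begin{Definition}\label{def:stab}
The origin is {\em semiglobally practically asymptotically stable} if there are $\beta\in\KL$ and $\Delta(N)>\delta(N)>0$, with $\Delta(N)\to\infty$ and $\delta(N)\to0$ as $N\to\infty$, such that for all sufficiently large $N$ every solution of \eqref{eq:cl} with $\|\hat x_0\|\le\Delta(N)$ satisfies
\begin{equation}\label{eq:spas}
\|\hat x_j\|\le\max\{\beta(\|\hat x_0\|,j),\,\delta(N)\},\qquad j\ge0.
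\end{equation}
It is {\em asymptotically stable} if there is $\beta\in\KL$ such that for all sufficiently large $N$ every solution satisfies \eqref{eq:spas} with $\delta(N)=0$.
\end{Definition}

\subsection{Strict dissipativity}

The following property is assumed throughout.

\begin{Definition}\label{def:diss}
Problem \eqref{eq:ocp} is {\em strictly pre-dissipative}, with continuous storage function $\lambda:\R^{n_x}\to\R$ and dissipation rate $\alpha\in\K$, if
\[ L(x,u):=\ell(x,u)-\ell(0,\bar u)+\lambda(x)-\lambda(f(x,u)) \]
satisfies $L(x,u)\ge\alpha(\|x\|)$ on $\Z$.
\end{Definition}

Note that $L(0,\bar u)=0$. We abbreviate
\begin{gather*}
F:=\Vf+\lambda,\qquad W_N:=V_N+\lambda-N\ell(0,\bar u),\\
c_N:=W_N(0).
\end{gather*}
The storage terms in the rotated objective
\begin{equation}\label{eq:rot}
\sum_{k=0}^{N-1}L(x_k,u_k)+F(x_N)
\end{equation}
telescope, so it exceeds the objective of \eqref{eq:ocp} by $\lambda(x_0)-N\ell(0,\bar u)$. Hence \eqref{eq:rot} has the same minimizers, and its minimum is $W_N(x_0)$. This is the usual rotation of \cite{ARA11,GZ}. From now on all costs are measured by \eqref{eq:rot}.

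\section{Main results}\label{sec:results}

We begin by cutting an optimal trajectory at its cheapest stage.

\begin{Lemma}\label{lem:cut}
The sequence $(c_n)_{n\ge1}$ is nonincreasing. Moreover, consider a minimizer of \eqref{eq:ocp} for $x\in\X$ and $N\ge2$, and write $L_i:=L(x_i^\star,u_i^\star)$. Let $k$ minimize $L_i$ over $i\in\{1,\ldots,N-1\}$, and set $n:=N-k$ and $S:=\sum_{i=1}^{k-1}L_i\ge0$. Then
\begin{align}
W_N(x)&=L_0+S+W_n(x_k^\star),\label{eq:a}\\
W_N(x_1^\star)&\le S+W_{n+1}(x_k^\star),\label{eq:b}\\
(N-1)L_k&\le W_N(x)-F(x_N^\star).\label{eq:c}
\end{align}
\end{Lemma}
\begin{IEEEproof}
Resting at the origin for one step and then continuing optimally for $n$ steps costs $c_n$, so $c_{n+1}\le c_n$. Equation \eqref{eq:a} holds because the tail of a minimizer is a minimizer. For \eqref{eq:b}, follow the given trajectory from $x_1^\star$ to $x_k^\star$ and continue optimally for $n+1$ steps. The right hand side of \eqref{eq:c} equals $L_0+\ldots+L_{N-1}$, and $L_0\ge0$.
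\end{IEEEproof}

Unlike \cite{GZ}, we treat the weaker condition on $F$ first, since it contains most of the other case.

\subsection{Results for $\Vf+\lambda$ bounded from below}

\begin{Assumption}\label{as:bounded}
The function $F=\Vf+\lambda$ is bounded from below on $\T$, and there is $\gamma\in\K$ such that
\begin{equation}\label{eq:cont}
|W_N(x)-c_N|\le\gamma(\|x\|)\quad\mbox{for all }x\in\X,\ N\ge1.
\end{equation}
\end{Assumption}

Adding the identity to $\gamma$, we may and will take $\gamma\in\K_\infty$. With $C:=c_1-\inf_\T F\ge0$ we define
\begin{align*}
\eps_N&:=2\gamma\Big(\alpha^{-1}\Big(\frac{\sqrt N+C}{N-1}\Big)\Big),\\
G(t)&:=\gamma(\alpha^{-1}(2t))+t,\qquad \chi(t):=\alpha^{-1}(G(t)+t).
\end{align*}
If $\alpha\in\K_\infty$, then $G,\chi\in\K_\infty$ and $0<\eps_N\to0$.

\begin{theorem}\label{thm:bounded}
Let \eqref{eq:ocp} be strictly pre-dissipative with $\alpha\in\K_\infty$ and let Assumption \ref{as:bounded} hold. If $N\ge2$ is so large that $G(\eps_N)\le\sqrt N$, then every solution of \eqref{eq:cl} with $\gamma(\|\hat x_0\|)\le\sqrt N$ satisfies
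\begin{equation}\label{eq:est}
\|\hat x_j\|\le\chi\Big(\max\Big\{\frac{\gamma(\|\hat x_0\|)}{j+1},\,\eps_N\Big\}\Big),\qquad j\ge0.
\end{equation}
In particular, the origin is semiglobally practically asymptotically stable, with $\beta(s,j)=\chi(\gamma(s)/(j+1))$, $\delta(N)=\chi(\eps_N)$ and $\Delta(N)=\gamma^{-1}(\sqrt N)$.
\end{theorem}
\begin{IEEEproof}
Define
\[ Y(x):=\max\{W_N(x)-c_N,\,0\}, \]
so that $0\le Y(x)\le\gamma(\|x\|)$ on $\X$.

{\em Step 1: Descent.} We show that $Y(x)\le\sqrt N$ implies
\begin{equation}\label{eq:descent}
Y(x_1^\star)+\alpha(\|x\|)\le Y(x)+\eps_N.
\end{equation}
Use the notation of Lemma \ref{lem:cut} and let $e:=\gamma(\|x_k^\star\|)$. From \eqref{eq:c} and $c_N\le c_1$ we get $(N-1)\alpha(\|x_k^\star\|)\le\sqrt N+C$, that is, $2e\le\eps_N$. Both $c_{n+1}$ and $c_N$ are at most $c_n$. Therefore
\begin{align*}
\max\{W_N(x_1^\star),\,c_N\}&\le S+c_n+e&&\mbox{by \eqref{eq:b}, \eqref{eq:cont}}\\
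&\le S+W_n(x_k^\star)+2e&&\mbox{by \eqref{eq:cont}}\\
&=W_N(x)-L_0+2e&&\mbox{by \eqref{eq:a}}.
\end{align*}
Subtracting $c_N$ and using $L_0\ge\alpha(\|x\|)$ gives \eqref{eq:descent}.

{\em Step 2: Induction.} Let $s_j:=\|\hat x_j\|$ and $Y_j:=Y(\hat x_j)$. We claim that
\begin{equation}\label{eq:ind}
Y_j\le\max\{\gamma(s_0)-jt,\ G(t)\}\quad\mbox{for all }t\ge\eps_N.
\end{equation}
This is clear for $j=0$. If it holds for $j$, then the choice $t=\eps_N$ shows $Y_j\le\sqrt N$. Thus \eqref{eq:descent} gives
\begin{equation}\label{eq:step}
Y_{j+1}+\alpha(s_j)\le Y_j+t\quad\mbox{for all }t\ge\eps_N.
\end{equation}
If $\alpha(s_j)\ge2t$, then $Y_{j+1}\le Y_j-t$. Otherwise $Y_{j+1}\le\gamma(s_j)+t\le G(t)$. In both cases \eqref{eq:ind} holds for $j+1$.

Now fix $j$ and take $t=\max\{\gamma(s_0)/(j+1),\eps_N\}$. Then $\gamma(s_0)-jt\le t\le G(t)$, so $Y_j\le G(t)$. Since $Y_{j+1}\ge0$, inequality \eqref{eq:step} yields $\alpha(s_j)\le G(t)+t$, which is \eqref{eq:est}.
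\end{IEEEproof}

\begin{Remark}\label{rem:bounded}
(i) Theorem \ref{thm:bounded} gives the conclusion of \cite[Theorem 3.9]{GZ}. Condition \eqref{eq:cont} is the second inequality of \cite[Assumption 3.8]{GZ}. That theorem also assumes a similar inequality for $V_N$, the bound \eqref{eq:rho} below, and $0\in\mathrm{int}\,\X$. None of these is needed.

(ii) In \cite{GZ} the lower bound on $F$ is required on $\X$. This implies ours whenever the predictions end in $\X$, for instance if there are no state constraints. The case in which $x_N\in\X$ is imposed is covered as well: replace $\Z$ by $\{(x,u)\in\Z\,|\,f(x,u)\in\X\}$, noting that we never use the description of $\Z$ by $h$. If predictions can end outside $\X$, a bound on $\X$ is insufficient, see Example \ref{ex:terminal}.

(iii) The case distinction in Step 2 and the form of $\delta(N)$ are familiar from practical Lyapunov functions, cf.\ \cite[Theorem 2.4]{GS14}. Keeping $t$ as a free parameter replaces the construction of a $\KL$ function.
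\end{Remark}

\subsection{Results for positive semidefinite $\Vf+\lambda$}

\begin{Assumption}\label{as:semidef}
The function $F=\Vf+\lambda$ is nonnegative, and there is $\rho\in\K$ such that
\begin{equation}\label{eq:rho}
W_N(x)\le\inf_{u\in\U}\rho(|L(x,u)|)\quad\mbox{for all }x\in\X,\ N\ge1.
\end{equation}
\end{Assumption}

This is the bound of \cite[Theorem 3.5]{GZ}. The absolute value merely keeps it meaningful for pairs $(x,u)\notin\Z$, at which $L$ could be negative.

\begin{theorem}\label{thm:semidef}
Let \eqref{eq:ocp} be strictly pre-dissipative with $\alpha\in\K_\infty$ and let Assumption \ref{as:semidef} hold. Then the origin is semiglobally practically asymptotically stable. If $\rho$ is linear, it is asymptotically stable.
\end{theorem}
\begin{IEEEproof}
Since $L$ is continuous and $L(0,\bar u)=0$, the function
\[ \gamma(s):=s+\max_{\|x\|\le s}\rho(|L(x,\bar u)|) \]
is of class $\K_\infty$. From $F\ge0$ and \eqref{eq:rho} we obtain $0\le W_N(x)\le\gamma(\|x\|)$ on $\X$. Hence $c_N=0$, Assumption \ref{as:bounded} holds, and Theorem \ref{thm:bounded} proves the first statement.

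Now let $\rho(r)=\kappa r$, where we may assume $\kappa\ge1$, and let $N\ge2\kappa^2+1$. In Lemma \ref{lem:cut} we have $W_n(x_k^\star)\ge0$, and \eqref{eq:rho} gives $W_{n+1}(x_k^\star)\le\kappa L_k$ and $W_N(x)\le\kappa L_0$. Thus \eqref{eq:a}--\eqref{eq:c} imply
\begin{align*}
W_N(x_1^\star)&\le W_N(x)-L_0+\kappa L_k\\
&\le\Big(1-\frac1\kappa+\frac{\kappa}{N-1}\Big)W_N(x)\le\theta\,W_N(x)
\end{align*}
with $\theta:=1-1/(2\kappa)$. Consequently,
\begin{equation}\label{eq:exp}
\alpha(\|\hat x_j\|)\le W_N(\hat x_j)\le\theta^j\gamma(\|\hat x_0\|),
\end{equation}
and the second statement holds with $\beta(s,j)=\alpha^{-1}(\theta^j\gamma(s))$.
\end{IEEEproof}

\begin{Remark}
Theorem \ref{thm:semidef} gives both conclusions of \cite[Theorem 3.5]{GZ}. It does not need $F(0)=0$, $0\in\mathrm{int}\,\X$, or the condition on the inputs in \cite[Assumption 3.4]{GZ}.
\end{Remark}

\subsection{Results for bounded $\alpha$}

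For $\alpha\in\K_\infty$ the proof is complete. If $\alpha$ is bounded, the same estimates apply after an initial transient, but the cost no longer limits the size of the state during that transient. The missing property is the following.
\begin{itemize}
\item[(B)] For each $s>0$ there are $s'$ and $N'$ such that, for all $N\ge N'$, every solution of \eqref{eq:cl} with $\|\hat x_0\|\le s$ satisfies $\|\hat x_1\|\le s'$.
\end{itemize}
If $\U$ is compact, which is the first alternative in \cite[Assumption 3.4]{GZ}, then (B) holds with $N'=2$ by continuity of $f$.

\begin{theorem}\label{thm:K}
Let \eqref{eq:ocp} be strictly pre-dissipative with arbitrary $\alpha\in\K$. Under Assumption \ref{as:bounded} or \ref{as:semidef}, the origin is semiglobally practically asymptotically stable if and only if (B) holds. Under Assumption \ref{as:semidef} with linear $\rho$, it is asymptotically stable if and only if (B) holds with $N'$ independent of $s$.
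\end{theorem}
\begin{IEEEproof}
Necessity is \eqref{eq:spas} for $j=1$. For sufficiency, recall that Assumption \ref{as:semidef} implies Assumption \ref{as:bounded}. As $\alpha^{-1}$ exists near $0$, the functions $G$ and $\chi$ are defined on some interval $[0,\tau]$ with $\tau>0$, and for large $N$ the number $\eps_N$ is defined and at most $\tau$. Let $b(s,j):=\gamma(s)/(j+1)$. The proof of Theorem \ref{thm:bounded}, with $t$ restricted to $[\eps_N,\tau]$, gives \eqref{eq:est} whenever $b(\|\hat x_0\|,j)\le\tau$.

For each integer $i\ge1$, only finitely many $j$ satisfy $b(i,j)>\tau$. Applying (B) finitely often, we find $M_i>0$ and an integer $N_i$ such that $\|\hat x_j\|\le M_i$ for these $j$ whenever $\|\hat x_0\|\le i$ and $N\ge N_i$. We may take $N_i$ strictly increasing in $i$. Choose a continuous nondecreasing function $M$ with $M\ge M_i$ on $[i-1,i]$ for each $i$. Then \eqref{eq:spas} holds with $\delta(N)=\chi(\eps_N)$ and
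\begin{align*}
\beta(s,j)&=\chi(\min\{b(s,j),\tau\})+M(s)\,b(s,j)/\tau,\\
\Delta(N)&=\min\big\{\gamma^{-1}(\sqrt N),\ \max\{i\,|\,N_i\le N\}\big\}.
\end{align*}
Indeed, the first term of $\beta$ covers the case $b\le\tau$ and the second the case $b>\tau$.

In the linear case, \eqref{eq:exp} holds for any $\alpha\in\K$. We use the same construction with $b(s,j)=\theta^j\gamma(s)$ and with $\alpha^{-1}$ in place of $\chi$. The bounds $M_i$ are now valid for all $N\ge N'$, so no restriction on $\hat x_0$ arises.
\end{IEEEproof}

\section{Illustrative examples}\label{sec:example}

The first example shows the objects of the proof in a case that can be solved by hand. It adds a terminal cost to \cite[Example 2.3]{DGSW14}.

\begin{Example}
Let $f(x,u)=2x+u$, $\ell(x,u)=u^2$ and $\Vf(x)=3(x-1)^2$, without constraints. For $\lambda(x)=-x^2$ we get $L=x^2+2(x+u)^2$ and $F\ge-3/2$. Induction on $N$ gives $V_N(x)=3(x-2^{-N})^2$, whence
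\[ c_N=3\cdot4^{-N},\qquad W_N(x)-c_N=2x\,(x-3\cdot2^{-N}). \]
Thus $c_N$ decreases strictly, and \eqref{eq:cont} holds with $\gamma(s)=2s^2+3s$. The function $W_N-c_N$ is negative between $0$ and $3\cdot2^{-N}$, and this is the part that $Y$ cuts off. The closed loop $\hat x_{j+1}=(\hat x_j+3\cdot2^{-N})/2$ converges to $3\cdot2^{-N}$, so stability is only practical.
\end{Example}

The other two examples justify our departures from the wording of \cite{GZ}.

\begin{Example}\label{ex:terminal}
Consider the state $x=(y,z)$, the input $(u,w)$, the constraint $|z|\le1$, and
\[ f=(2y+u,\ w),\quad \ell=u^2+z^2,\quad \Vf=y^2(z-2)^2. \]
For $\lambda=-y^2$ we have $L=\|x\|^2+2(y+u)^2$, and $F\ge0$ on $\X=\R\times[-1,1]$. The objective of \eqref{eq:ocp} is at least $z_0^2$, and this value is attained if all inputs vanish except $w_{N-1}=2$. Hence $V_N=z^2$ and $W_N=z^2-y^2\le L$ for all $N$, so all hypotheses of \cite[Theorem 3.9]{GZ} hold. However, every minimizer has $u_0^\star=0$, and therefore $\hat y_{j+1}=2\hat y_j$. A lower bound for $F$ on $\X$ alone thus does not imply practical stability.
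\end{Example}

\begin{Example}\label{ex:K}
Let $m(s):=\min\{s,1\}$ and consider the scalar problem with $f(x,u)=u$, $\ell(x,u)=m(|x|+|u|)$, $\lambda=\Vf=0$, and constraints
\[ x\le1,\qquad (x-1)u=\max\{x,0\}. \]
It is strictly pre-dissipative with $\alpha(s)=s/(1+s)$. Each $x\in\X=(-\infty,1)$ has exactly one admissible input $u_0$. This input satisfies $u_0\le0$ and $m(|u_0|)\le2m(|x|)$, and the trajectory rests at the origin from the second step on. Hence
\[ 0\le V_N(x)\le m(|x|)+2m(|u_0|)\le5m(|x|)\le5L(x,u) \]
for all $u$. Moreover, a total cost of at most $\eta<1$ forces $|u_k|\le\eta$ for all $k$, which gives \cite[Assumption 3.4]{GZ}. So all hypotheses of \cite[Theorems 3.5 and 3.9]{GZ} hold, with linear $\rho$. Yet $|\hat x_1|=\hat x_0/(1-\hat x_0)$ is unbounded for $\hat x_0\in(0,1)$, whatever the horizon. Condition (B) therefore cannot be omitted from Theorem \ref{thm:K}.
\end{Example}

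\section{Conclusions}\label{sec:conclusion}

We have derived both stability theorems of Gr\"une and Zanon directly from the optimality principle, for terminal costs such that $\Vf+\lambda$ is bounded from below at the predicted terminal states and under their horizon-independent bounds on the value functions. Because the rotated optimal value at the equilibrium is nonincreasing in the horizon, the positive part of $W_N-W_N(0)$ almost decreases along the closed loop, and no second optimal control problem is required. For an unbounded dissipation rate this gives explicit stability estimates. For a bounded rate the conclusions hold exactly when the closed-loop map is locally bounded, uniformly for long horizons.

\end{document}
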